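# The Smoothed Number of Solutions Chosen by Decision Makers of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who minimizes a non-decreasing function of $d$ criteria can always be served from the Pareto set. We ask how much of this set is needed if the level surfaces of the function have curvature at most $L$ on a relative scale. With $L=dp$, this class contains all weighted $\ell_p$-norms and all polynomials of degree $p$ with non-negative coefficients. Fix $d$, and consider a binary problem with $m$ variables whose coefficients are drawn independently from $[0,1]$ with densities at most $\phi$. For $1\le L\le m^2\phi$, we show that the expected number of solutions that are optimal for some function in the class is $\tilde O((Lm^2\phi)^{(d-1)/2})$. For constant $L$ this is, up to logarithmic factors, the square root of the best known bound on the size of the Pareto set. The bound is tight up to logarithmic factors for weighted $\ell_p$-norms with $2\le p\le m^2\phi$, provided that $m,\phi\ge\lceil\log_2(m\phi)\rceil^6$. For the bicriteria Shortest Path problem on $n$ vertices, we generate exact optima for the whole class with an expected number of $\tilde O(nm^2\sqrt{L\phi})$ arithmetic operations.

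*Key words:* Decision Making, Multicriteria Optimization, Scalarization, Smoothed Analysis

## 1 Introduction

In a *multicriteria optimization* problem, each of $m$ elements $e$ has a vector $c(e)$ of $d$ costs. A feasible solution $S$, such as a path, a spanning tree or a perfect matching, has the cost vector $c(S)=\sum_{e\in S}c(e)$. It is *Pareto optimal* if no other solution is at least as good in every criterion and better in one. A *decision maker* has a non-decreasing function $f$ and wants a solution minimizing $f(c(S))$.

Ackermann, Newman, Röglin and Vöcking [1] showed that the decision maker's problem is NP-hard for functions as simple as $x^2+y^2$. They also solved it on randomly perturbed bicriteria instances, in polynomial time and with small failure probability, by generating the entire Pareto set.

If nothing is known about $f$, no smaller set will do. Every Pareto optimal solution with positive costs minimizes $\sum_i w_iz_i^p$ for suitable weights and sufficiently large $p$. The functions that motivate the problem, however, have low degree. This suggests the following question.

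*How many solutions of a perturbed instance can be chosen by decision makers whose level surfaces are not sharply curved?*

The decision makers may pick their functions after seeing the perturbed instance. Throughout, $d\ge2$ is fixed and $k=d-1$. Hidden constants depend only on $d$, and $\tilde O$ hides powers of $\log(m\phi)$, where $\phi$ bounds the densities of the coefficients.

### 1.1 Previous Work

Smoothed analysis is due to Spielman and Teng [18]. For two criteria, Beier and Vöcking [3] bounded the expected size of the Pareto set by $O(m^4\phi)$, and Beier, Röglin and Vöcking [2] improved this to $O(m^2\phi)$. For more criteria, a polynomial bound was left open in [1] and obtained by Röglin and Teng [17]. Moitra and O'Donnell [13] proved the bound $O(m^{2k}\phi^{k(k+1)/2})$, and Brunsch and Röglin [6] proved $O((m^2\phi)^k)$ for quasiconcave densities. Lower bounds of $\Omega(m^2\phi)$ for $k=1$ and $\Omega(m^{k-1.5}\phi^k)$ in general appear in [5]. The model of these results allows one criterion to be adversarial.

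Quasiconcave functions are minimized on the convex hull of the solutions. Nikolova, Kelner, Brand and Mitzenmacher [15] and Kelner and Nikolova [10] gave polynomial smoothed bounds for such hulls under a different kind of perturbation. For bicriteria paths, their bound is linear in the reciprocal of the noise. These results do not apply to $x^2+y^2$, whose optimum may lie inside the hull. For such functions we know of no earlier bound below the bounds for the Pareto set. Taking $p$-th powers to reach solutions inside the hull is a classical device; see Li [11].

Square roots are familiar from the approximation of convex bodies [7]. They also occur in the bound of Huiberts, Lee and Zhang [9] for convex hulls of independently perturbed points in the plane. In our setting, exponentially many points share only $dm$ random numbers.

### 1.2 Our Results

We define functions of *curvature at most $L$* by a rolling ball condition in relative coordinates. For $L\le m^2\phi$, the expected number of solutions that minimize some such function is
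$$\tilde O\big((Lm^2\phi)^{k/2}\big).$$
This holds for every set of feasible solutions and all densities on $[0,1]$ bounded by $\phi$, and the square of the bound also bounds the second moment (Theorem 3). For weighted sums no logarithmic factor is needed. If one criterion enters $f$ additively and the remaining part has suitably bounded first and second derivatives, it suffices to perturb that criterion alone (Theorem 5).

The dependence on all three parameters is optimal up to logarithmic factors. If $m,\phi\ge\lceil\log_2(m\phi)\rceil^6$ and $2\le p\le m^2\phi$, then weighted $\ell_p$-norms select $(pm^2\phi)^{k/2}/\log^{O(1)}(m\phi)$ solutions in expectation on a chain of parallel edges (Theorem 8). Thus the count grows like $p^{k/2}$, starting at the square root of the bound of [6] and reaching that bound at $p=m^2\phi$.

Finally, for the bicriteria Shortest Path problem and $L\le m^2\phi$, we generate a set containing all optima of all functions of curvature at most $L$ with an expected number of $\tilde O(nm^2\sqrt{L\phi})$ operations (Theorem 14). The corresponding bound for generating the Pareto set by the Bellman–Ford algorithm is $O(nm^3\phi)$; see [16].

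The upper bound comes from lifting the solutions to a paraboloid and examining the facets of the lower hull. Their projected volumes have a bounded sum. An isolation argument, in the tradition of [14,4,17], bounds the expected sum of the *reciprocal* volumes. The Cauchy–Schwarz inequality then gives the square root. The lower bound switches items of almost zero reduced cost, an idea that goes back to Lueker's analysis of random knapsacks [12]. The algorithm maintains a monotone variant of the $\alpha$-hull of Edelsbrunner, Kirkpatrick and Seidel [8].

## 2 Decision Makers of Bounded Curvature

### 2.1 Input Model

An instance consists of a ground set $E$ with $m\ge2$ elements, a family $\mathcal S$ of non-empty subsets of $E$, and costs $c_i(e)$ for $i\in[d]$ and $e\in E$. We identify solutions with their incidence vectors.

The instance is *$\phi$-perturbed* if $\mathcal S$ is fixed and the $c_i(e)$ are independent random variables on $[0,1]$ with densities at most $\phi$. Bounded support is assumed as in [6], whereas [1] only bounds the expectations. With probability 1, all costs are positive and different solutions differ in every criterion. We assume this from now on.

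We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $x_+$ for the coordinatewise positive part of $x$. Inequalities between vectors are coordinatewise. For a random variable $X\ge0$, let $\operatorname{rms}(X)=\mathbf E[X^2]^{1/2}$. This quantity is subadditive and at least $\mathbf E[X]$.

### 2.2 The Class of Objective Functions

**Definition 1** *Let $L\ge1$. A non-decreasing function $f:\mathbb R^d_{>0}\to\mathbb R$ has* curvature at most $L$ *if for every $z$ there is a vector $g\in[0,1]^d$ with $\max_ig_i=1$ such that, for all $z'\in\mathbb R^d_{>0}$ and $u_i=z'_i/z_i-1$,*
$$\langle g,u\rangle+L\|u\|^2<0\quad\Longrightarrow\quad f(z')<f(z).$$

In relative coordinates, a ball of radius about $1/L$ touches $z$ and contains only better points in its interior. The definition is invariant under rescaling the criteria and under strictly increasing transformations of $f$.

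Every differentiable, quasiconcave, non-decreasing function with non-vanishing gradient has curvature at most 1, because $f(z')\ge f(z)$ implies $\langle\nabla f(z),z'-z\rangle\ge0$. The function $\max_iz_i$ does not have finite curvature. The next lemma covers weighted $\ell_p$-norms and the functions $x^a+y^b$ of [1].

**Lemma 2** *Let $p\ge1$, and let $f(z)=\sum_\alpha a_\alpha z^\alpha$ be a non-constant finite sum with $a_\alpha>0$ and real exponent vectors $\alpha\ge0$ satisfying $|\alpha|:=\sum_i\alpha_i\le p$. Then $f$ has curvature at most $dp$.*

**PROOF.** Let $G_i=\sum_\alpha\alpha_ia_\alpha z^\alpha$, $G=\max_iG_i>0$ and $g_i=G_i/G$. Suppose that $\langle g,u\rangle+dp\|u\|^2<0$. Then $\|u\|\le1/p$, so $|\langle\alpha,u\rangle|\le1$ and
$$\prod_i(1+u_i)^{\alpha_i}\le e^{\langle\alpha,u\rangle}\le1+\langle\alpha,u\rangle+\langle\alpha,u\rangle^2\le1+\langle\alpha,u\rangle+p|\alpha|\,\|u\|^2 .$$
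Summing over $\alpha$ gives $f(z')-f(z)\le G\,(\langle g,u\rangle+dp\|u\|^2)<0$. □

The *decision set* $\mathcal D_L$ consists of all solutions that minimize some function of curvature at most $L$. We write $\mathcal W_p$ for the set of solutions that minimize $\sum_iw_iz_i^p$ for some positive weights. By Lemma 2, $\mathcal W_p\subseteq\mathcal D_{dp}$.

The sets $\mathcal W_p$ grow with $p$. Indeed, a solution with cost vector $z$ lies in $\mathcal W_p$ if and only if there is a positive vector $g$ with $\sum_ig_i((z_i'/z_i)^p-1)/p\ge0$ for the cost vectors $z'$ of all solutions. For every $b>0$, the expression $(b^p-1)/p$ is non-decreasing in $p$.

## 3 Smoothed Analysis of the Decision Set

This section proves the upper bound.

**Theorem 3** *For every $\phi$-perturbed instance and every $L\ge1$,*
$$\mathbf E\big[|\mathcal D_L|\big]\le\operatorname{rms}(|\mathcal D_L|)=O\big((Lm^2\phi+L^2)^{k/2}\log^d(m\phi)\big).$$

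We first count the minimizers of a linear family of objective functions. Afterwards we reduce the general case to such families.

### 3.1 Counting the Vertices of a Perturbed Hull

**Lemma 4** *Let $\mathcal T\subseteq\{0,1\}^m$, let $h:\mathcal T\to\mathbb R$ be arbitrary, and let $\xi:\mathbb R^m\to\mathbb R^k$ be an affine map with $\xi(\mathcal T)\subseteq[0,1]^k$. Let $w\in\mathbb R^m$ have independent coordinates with densities at most $\psi$, and put*
$$F_\lambda(S)=\langle w,S\rangle+h(S)-\langle\lambda,\xi(S)\rangle .$$
*Let $Q\subset\mathbb R^k$ be an axis-parallel cube of side length $A$. The number $N$ of solutions that are the unique minimizer of $F_\lambda$ over $\mathcal T$ for some $\lambda\in Q$ satisfies*
$$\operatorname{rms}(N)=O\big((1+m\psi A)^{k/2}\big).$$

**PROOF.** *General position.* Replace $h(S)$ by $h(S)+\eta U_S$, where the $U_S$ are independent and uniform in $[0,1]$. For fixed $w$, every solution counted by $N$ is still counted when $\eta$ is small enough. By Fatou's lemma, it suffices to prove the bound for every $\eta>0$.

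Consider a face of $Q$ with set $J$ of free coordinates. Suppose that the projections $\xi_J(S)$ of some solutions are affinely dependent. A tie among these solutions at any $\lambda$ in the face forces their values $U_S$ to satisfy a non-trivial linear equation that does not involve $\lambda_J$. This has probability 0.

We may therefore fix the $U_S$, absorb them into $h$, and assume the following for almost every $w$: at every point of every face, the minimizers have affinely independent projections $\xi_J$.

*From vertices to simplices.* If $S$ is counted by $N$, the points $\lambda\in Q$ at which $S$ is a minimizer form a non-empty polytope. Take a vertex $\lambda$ of this polytope. It lies in the relative interior of a face of $Q$, say of dimension $q=|J|$.

The vectors $\xi_J(S')-\xi_J(S)$, for the minimizers $S'$ at $\lambda$, span $\mathbb R^J$. Otherwise $\lambda$ could be moved in two opposite directions within the polytope. Hence there are exactly $q+1$ minimizers at $\lambda$.

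Call a set of $q+1$ solutions a *simplex* of a $q$-dimensional face if it is the set of minimizers at some point of that face. Every counted solution belongs to a simplex, and $Q$ has $3^k$ faces. A face of dimension 0 has at most one simplex. It remains to show that the number $N'$ of simplices of a face of dimension $q\ge1$ satisfies $\mathbf E[N'^2]=O((m\psi A)^q)$.

Fix such a face, absorb the fixed coordinates of $\lambda$ into $h$, and write $\xi$ for $\xi_J$. For $T=\{S_0,\dots,S_q\}$, let $X_T$ be the matrix with rows $\xi(S_i)-\xi(S_0)$, and let $V(T)=|\det X_T|$.

*The sum of the volumes.* Different simplices are different lower facets of the convex hull of the points $(\xi(S),\langle w,S\rangle+h(S))$. Their projections into $[0,1]^q$ therefore have disjoint interiors, and
$$\sum_{T\text{ simplex}}V(T)\le q!\,. \tag{1}$$

*The sum of the reciprocal volumes.* Consider all sets $T$ with $V(T)>0$. This collection does not depend on $w$. Since $\xi$ is affine, the members of such a set are affinely independent in $\mathbb R^m$. For each $T$, fix a set $I$ of $q$ coordinates on which their restrictions are still affinely independent.

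Put two sets $T$ in the same *group* if they have the same $I$ and the same set of restrictions to $I$. There are $O(m^q)$ groups. Fix one of them and condition on the coordinates of $w$ outside $I$.

For $T$ in the group, let $R_T$ be the set of points $\lambda$ of the face at which every $S_i\in T$ is the unique minimizer of $F_\lambda$ among the solutions that agree with $S_i$ on $I$. The set $R_T$ does not depend on $w_I$. Moreover, the sets $R_T$ of one group are disjoint, so their volumes sum to at most $A^q$.

If $T$ is a simplex at the point $\lambda$, then $\lambda\in R_T$. The equations $F_\lambda(S_i)=F_\lambda(S_0)$ read
$$Bw_I=X_T\lambda+b .$$
Here $b$ is fixed by the conditioning, and $B$ is the non-singular integer matrix with rows $(S_i-S_0)_I$. Thus $w_I$ lies in the image of $R_T$ under an affine map whose determinant has absolute value $V(T)/|\det B|\le V(T)$. The conditional probability that $T$ is a simplex is therefore at most $\psi^q\,V(T)\operatorname{vol}(R_T)$.

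Dividing by $V(T)$ and summing, first within a group and then over the groups, gives
$$\mathbf E\Big[\sum_{T\text{ simplex}}\frac1{V(T)}\Big]=O\big((m\psi A)^q\big). \tag{2}$$

By the Cauchy–Schwarz inequality, $N'^2$ is at most the product of the sums in (1) and (2). This proves the lemma. □

Lemma 4 uses randomness in only one criterion. This has the following consequence.

**Theorem 5** *Let the coefficients of the first $k$ criteria be arbitrary fixed numbers in $[0,1]$, and let those of criterion $d$ be independent with densities at most $\phi$, where $\phi\ge1$. For $L\ge1$, consider all functions*
$$f(z)=z_d+H(z_1,\dots,z_k)$$
*such that $H$ is twice continuously differentiable on $[0,m]^k$, its partial derivatives lie in $[-L,L]$, and the eigenvalues of its Hessian are at most $L/m$. The number $N$ of solutions that minimize some such function satisfies $\operatorname{rms}(N)=O((Lm^2\phi)^{k/2})$.*

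**PROOF.** Put $\xi(S)=(c_1(S),\dots,c_k(S))/m$. Let $S$ minimize $f$, and let $\sigma=\nabla H(m\xi(S))$. By Taylor's theorem, every solution $S'$ satisfies
$$0\le c_d(S')-c_d(S)+m\langle\sigma,\xi(S')-\xi(S)\rangle+\tfrac{Lm}2\|\xi(S')-\xi(S)\|^2 .$$
Different solutions almost surely differ in $c_d$, so doubling the last term makes the inequality strict for $S'\ne S$. Hence $S$ is the unique minimizer of $c_d+Lm\|\xi\|^2-\langle\lambda,\xi\rangle$ for $\lambda=2Lm\,\xi(S)-m\sigma\in[-Lm,3Lm]^k$. Now apply Lemma 4. □

For $d\ge3$, the Pareto set in this model can be exponentially large, since two criteria are unperturbed. In a $\phi$-perturbed instance, we can apply Theorem 5 to weighted sums by letting the criterion of largest weight play the role of criterion $d$. This gives $\mathbf E[|\mathcal W_1|]=O((m^2\phi)^{k/2})$.

### 3.2 Solutions Exposed by a Ball

A *scale* is a vector $Z\in\mathbb R^d_{>0}$ whose coordinates are powers of two smaller than $2m$. Given a scale and a point $a\in\mathbb R^d$, let
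$$x(S)=\big(c_i(S)/Z_i\big)_{i\in[d]},\qquad \delta_a(S)=\|(x(S)-a)_+\| .$$
A member $S$ of a family is *$r$-exposed* in that family if there is a center $a\le\mathbf 1$ such that $\delta_a(S)=r$ and $\delta_a(S')\ge r$ for all members $S'$.

**Lemma 6** *Let $S\in\mathcal D_L$, and let $Z$ be the scale with $Z_i/2<c_i(S)\le Z_i$ for all $i$. Then $S$ is $r$-exposed in $\mathcal S$ for $r=1/(8L)$.*

**PROOF.** Let $S$ minimize $f$, let $g$ be the vector that Definition 1 provides at $c(S)$, and put $x^*=x(S)\in(1/2,1]^d$. The vector $\tilde g=(g_i/x_i^*)_i$ has norm at least 1. Let $\nu=\tilde g/\|\tilde g\|$ and $a=x^*-r\nu$. Then $a\le\mathbf 1$ and $\delta_a(S)=r$.

Let $x=x^*+\Delta$ satisfy $\|x-a\|<r$. This point is positive, because $\|\Delta\|<2r\le1/4$. It also satisfies $2r\langle\nu,\Delta\rangle+\|\Delta\|^2<0$. For $u_i=\Delta_i/x^*_i$ we have $\|u\|\le2\|\Delta\|$, and so
$$\langle g,u\rangle=\|\tilde g\|\langle\nu,\Delta\rangle<-\frac{\|\Delta\|^2}{2r}\le-L\|u\|^2 .$$
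After rescaling by $Z$, every point of the open ball thus has a smaller $f$-value than $S$.

If $\delta_a(S')<r$, then $x(S')\le a+(x(S')-a)_+$, and the point on the right lies in this ball. Since $f$ is non-decreasing, this contradicts the optimality of $S$. □

**Lemma 7** *Fix a scale, a number $0<r\le1/8$ and a family of subsets of $E$. For $\phi$-perturbed costs, the number $N$ of $r$-exposed members satisfies*
$$\operatorname{rms}(N)=O\big((m^2\phi/r+1/r^2)^{k/2}\big).$$

**PROOF.** Let $S$ be $r$-exposed with center $a$, and let $x^*=x(S)$. Then $x^*\in[0,2]^d$, and $\nu=(x^*-a)_+/r$ is a non-negative unit vector. Lowering the center does not decrease any $\delta_a(S')$, so we may assume $a=x^*-r\nu$.

Choose $j$ with $\nu_j$ maximal, so that $\nu_j\ge1/\sqrt d$. Put $\sigma=(\nu_i/\nu_j)_{i\ne j}\in[0,1]^k$ and $K=d^2/r$. For $S'\ne S$, write $x(S')-x^*=(v,t)$, where $t$ is coordinate $j$ and $v\neq0$ collects the others. We claim that
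$$\|v\|\le1/K\quad\Longrightarrow\quad t+\langle\sigma,v\rangle+K\|v\|^2>0. \tag{3}$$

Suppose instead that $\|v\|\le1/K$ and $t\le t':=-\langle\sigma,v\rangle-K\|v\|^2$. Then $|t'|\le(\sqrt k+1)\|v\|$, so $t'^2\le2d\|v\|^2$ and
$$\|(v,t')+r\nu\|^2-r^2=\|v\|^2+t'^2-2r\nu_jK\|v\|^2\le(2d+1-2d^{3/2})\|v\|^2<0 .$$
Since $x(S')-a\le(v,t')+r\nu$, we obtain $\delta_a(S')<r$. This contradiction proves (3).

Now fix $j$ and condition on all criteria other than $j$. Cover $[0,2]^k$ by $O(r^{-k})$ cubes of side length $s=1/(K\sqrt k)$. For a cube with lowest corner $b$, let $\mathcal T$ consist of the members $S'$ for which $(x_i(S'))_{i\ne j}$ lies in the cube, and let
$$\xi(S')=\big((x_i(S'))_{i\ne j}-b\big)/s\in[0,1]^k .$$
Both $\mathcal T$ and $\xi$ are fixed by the conditioning. By (3), an exposed solution $S\in\mathcal T$ with index $j$ is the unique minimizer over $\mathcal T$ of
$$x_j+Ks^2\|\xi\|^2-\langle\lambda,\xi\rangle,\qquad\text{where }\lambda=2Ks^2\xi(S)-s\sigma\in[-s,2s]^k .$$

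The coefficients of $x_j$ have densities at most $\phi Z_j\le2m\phi$, and $s=O(r)$. By Lemma 4, the contribution of one cube has rms $O((1+m^2\phi r)^{k/2})$. Summing over the cubes and over $j$ proves the lemma. □

**PROOF of Theorem 3.** First consider the solutions with $c_i(S)\le1/(m\phi)$ for some $i$. For fixed $i$, there are at most $2^X$ of them, where $X$ counts the elements with $c_i(e)\le1/(m\phi)$. Each element has this property independently with probability at most $1/m$, so $\mathbf E[4^X]\le(1+3/m)^m\le e^3$. These solutions contribute $O(1)$ to the rms.

By Lemma 6, every other member of $\mathcal D_L$ is $1/(8L)$-exposed for a scale whose coordinates all exceed $1/(m\phi)$. There are $O(\log^d(m\phi))$ such scales, and Lemma 7 applies to each of them. □

## 4 A Matching Lower Bound

We now use instances whose elements come in pairs and whose solutions select one element from each pair. These solutions are the $s$-$t$-paths, and also the spanning trees, of a chain of pairs of parallel edges. If the pairs are made vertex-disjoint, they are the perfect matchings.

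**Theorem 8** *Let $\Lambda=\lceil\log_2(m\phi)\rceil$ and assume $m,\phi\ge\Lambda^6$. There is a $\phi$-perturbed instance of this form, with at most $m$ elements and uniform densities on intervals, such that for all $2\le p\le m^2\phi$,*
$$\mathbf E\big[|\mathcal W_p|\big]=\Omega\big((pm^2\phi)^{k/2}/\Lambda^{10k}\big).$$

We may assume that $\Lambda$ exceeds any given constant, since otherwise the claim follows from $|\mathcal W_p|\ge1$. The plan is to find many well-separated solutions that are almost optimal for some weighted sum. Each of them will have a member of $\mathcal W_p$ nearby.

### 4.1 The Instance

Let $b_1,\dots,b_d$ be the unit vectors. A *type* is a pair $(i,t)$ with $i\in[k]$ and $2\le t\le\Lambda+1$. There are $M=\lfloor m/(2k\Lambda)\rfloor=\Theta(m/\Lambda)$ pairs of elements of each type. The first and second elements of a pair of type $(i,t)$ have the costs
$$\tfrac12\mathbf 1\qquad\text{and}\qquad\tfrac12\mathbf 1+2^{-t}(b_i-b_d),$$
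to which we add independent noise, uniform in $[0,1/\phi]$, in every coordinate. All costs lie in $[1/4,1]$, so every coordinate of every $c(S)$ is $\Theta(m)$.

Switching a pair $\pi$ from its first to its second element changes the cost vector by
$$v_\pi=2^{-t}(b_i-b_d)+\zeta_\pi .$$
The coordinates of the vectors $\zeta_\pi$ are independent, with density $\phi(1-\phi|y|)$ for $|y|\le1/\phi$.

Let $h=\Lambda^2/(M\phi)\le1/\phi$. Let $\Gamma$ consist of the vectors $g=(1+\theta_1,\dots,1+\theta_k,1)$ in which each $\theta_i\in[0,1/\phi]$ is a multiple of $h$. Then $|\Gamma|=\Theta((m/\Lambda^3)^k)$.

The solution minimizing $\langle g,c(S)\rangle$ switches exactly the pairs with $\langle g,v_\pi\rangle<0$. Denote its cost vector by $z(g)$. Call a pair *critical for $g$* if $0<\langle g,v_\pi\rangle<h/8$.

**Lemma 9** *For every $g\in\Gamma$, each pair $\pi$ is critical with probability $\Omega(h\phi)$. Conditioned on this event, the first $k$ coordinates of $\zeta_\pi$ have joint density $O(\phi^k)$.*

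**PROOF.** For a pair of type $(i,t)$ we have
$$\langle g,v_\pi\rangle=\Big(2^{-t}\theta_i+\sum_{j\le k}g_j\zeta_{\pi,j}\Big)+\zeta_{\pi,d}.$$
With probability $\Omega(1)$, all $|\zeta_{\pi,j}|$ with $j\le k$ are at most $1/(8k\phi)$. The bracket then has absolute value at most $1/(2\phi)$. In this case the pair is critical when $\zeta_{\pi,d}$ lies in a certain interval of length $h/8$ inside $[-3/(4\phi),3/(4\phi)]$. The density there is at least $\phi/4$, which proves the first claim.

For any values of the first $k$ coordinates, the pair is critical with probability at most $h\phi/8$. The second claim follows from Bayes' rule. □

Let $\mathcal E$ be the event that, for every $g\in\Gamma$, every type has at least $\Lambda$ critical pairs. For fixed $g$ and a fixed type, the expected number of critical pairs is $\Omega(Mh\phi)=\Omega(\Lambda^2)$. By a Chernoff bound and a union bound, $\mathcal E$ fails with probability at most $2^{O(\Lambda)}e^{-\Omega(\Lambda^2)}\le1/10$.

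**Lemma 10** *If $\mathcal E$ occurs, then $\|z(g)-z(g')\|\ge\Lambda/(8\sqrt k)$ for all distinct $g,g'\in\Gamma$.*

**PROOF.** Let $\tau=\max_i|g_i-g'_i|\ge h$. By symmetry, assume that $g_i-g_i'=\tau$ for some $i$. A pair of type $(i,2)$ satisfies
$$\langle g-g',v_\pi\rangle\ge\tau/4-k\tau/\phi\ge\tau/8\ge h/8 .$$
If it is critical for $g$, it is therefore switched for $g'$ but not for $g$.

Every pair on which the two solutions differ contributes $|\langle g-g',v_\pi\rangle|$ to $\langle g-g',z(g')-z(g)\rangle$. This inner product is thus at least $\Lambda\tau/8$. Since $\|g-g'\|\le\sqrt k\,\tau$, the claim follows. □

### 4.2 Many Optima near Each Weighted-Sum Optimum

In this subsection, let $2\le p\le m^2\phi/\Lambda^5$ and
$$\rho=\Lambda^3/\sqrt{p\phi},\qquad\text{so that}\quad2^{-\Lambda}\le\rho\le1 .$$

Suppose that every type has a critical pair for $g$. Select the first such pair of each type, in a fixed order. Switching any subset of the selected pairs, starting from $z(g)$, gives a family $\mathcal F_g$ of $2^{k\Lambda}$ cost vectors. Every $z\in\mathcal F_g$ satisfies
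$$\|z-z(g)\|=O(1),\qquad\langle g,z-z(g)\rangle\le\gamma:=k\Lambda h/8=O\big(\Lambda^4/(m\phi)\big). \tag{4}$$

**Lemma 11** *For every $z\in\mathcal F_g$, some member of $\mathcal W_p$ has a cost vector $z'$ with $\|z'-z\|<\rho/2$.*

**PROOF.** Let $z'$ be the cost vector of a solution minimizing $f(y)=\sum_ig_iy_i^p/(pz_i^{p-1})$. Put $u_i=z_i'/z_i-1$ and $\beta(u)=((1+u)^p-1-pu)/p\ge0$. Then
$$0\ge f(z')-f(z)=\langle g,z'-z\rangle+\sum_ig_iz_i\beta(u_i).$$
By (4) and the optimality of $z(g)$, the inner product is at least $-\gamma$. Hence $\beta(u_i)=O(\Lambda^4/(m^2\phi))$ for all $i$. By the assumption on $p$, this is less than $1/(12p)$.

For $u\ge-1/p$, we have $\beta''(u)=(p-1)(1+u)^{p-2}\ge p/6$, and therefore $\beta(u)\ge pu^2/12$. For $u<-1/p$, we have $\beta(u)\ge\beta(-1/p)\ge1/(12p)$, so this case does not occur. It follows that $|u_i|=O(\Lambda^2/(m\sqrt{p\phi}))$, and thus $\|z'-z\|=O(\Lambda^2/\sqrt{p\phi})<\rho/2$. □

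**Lemma 12** *Fix $g\in\Gamma$ and condition on the set of pairs that are critical for $g$, assuming that it contains every type. With probability at least $1/2$, the family $\mathcal F_g$ contains $\Omega((\Lambda\rho)^{-k})$ vectors whose pairwise distances exceed $\rho$.*

**PROOF.** Under the conditioning, the vectors $\zeta_\pi$ of the selected pairs remain independent, and Lemma 9 applies to each. Join two members of $\mathcal F_g$ if their distance is at most $\rho$.

Without the terms $\zeta_\pi$, the first $k$ coordinates of the vectors $z-z(g)$ would be distinct points of a grid of mesh $2^{-\Lambda-1}$. For two joined members, these grid points differ by at most $\rho+k\Lambda/\phi$ in each coordinate. Every member thus has $O((2^\Lambda(\rho+\Lambda/\phi))^k)$ potential neighbors.

Two members differ on some selected pair $\pi$. Fixing the vectors $\zeta$ of all other pairs and applying Lemma 9 to $\pi$, we see that they are joined with probability $O(\min\{1,\rho\phi\}^k)$. Since
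$$(\rho+\Lambda/\phi)\min\{1,\rho\phi\}\le2\Lambda\rho,$$
the expected average degree is $O((2^\Lambda\Lambda\rho)^k)$.

By Markov's inequality, the average degree $D$ is at most twice its expectation with probability at least $1/2$. Turán's theorem gives an independent set of size at least $2^{k\Lambda}/(D+1)$. As $2^\Lambda\rho\ge1$, this size is then $\Omega((\Lambda\rho)^{-k})$. □

**PROOF of Theorem 8.** First let $p\le m^2\phi/\Lambda^5$. For each $g\in\Gamma$, the event $\mathcal E$ and the conclusion of Lemma 12 hold together with probability at least $\frac12\cdot\frac9{10}-\frac1{10}>\frac13$.

In that case, Lemma 11 and (4) give $\Omega((\Lambda\rho)^{-k})$ distinct members of $\mathcal W_p$ within distance $O(1)$ of $z(g)$. By Lemma 10, different vectors $g$ give different members. Therefore
$$\mathbf E\big[|\mathcal W_p|\big]=\Omega\big(|\Gamma|(\Lambda\rho)^{-k}\big)=\Omega\big((m\sqrt{p\phi}/\Lambda^7)^k\big).$$
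For $m^2\phi/\Lambda^5<p\le m^2\phi$, we use that $\mathcal W_p$ grows with $p$. This loses a further factor of at most $\Lambda^{5k/2}$. □

For larger $p$ we use Theorem 3 of Brunsch and Röglin [6]. It states that a binary problem with one arbitrary criterion and $k$ linear criteria, whose coefficients have independent quasiconcave densities on $[-1,1]$ bounded by $\phi$, has $O((m^2\phi)^k)$ Pareto optimal solutions in expectation. All members of $\mathcal W_p$ are Pareto optimal, so together with Theorems 3 and 8 we obtain the following.

**Corollary 13** *Let $p\ge2$ and $m,\phi\ge\lceil\log_2(m\phi)\rceil^6$. Over all $\phi$-perturbed instances with at most $m$ elements and quasiconcave densities, the supremum of $\mathbf E[|\mathcal W_p|]$ is*
$$\big(\min\{p,m^2\phi\}\cdot m^2\phi\big)^{(d-1)/2}$$
*up to a factor polylogarithmic in $m\phi$. For $p\le m^2\phi$, quasiconcavity is not needed.*

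## 5 Generating the Decision Set for Bicriteria Paths

Exposed solutions are suitable for dynamic programming, because removing the last edge of a path merely translates the center. We count operations on real numbers, including square roots, at unit cost.

**Theorem 14** *Let $d=2$ and $1\le L\le m^2\phi$. Given a connected directed graph with $n$ vertices, $m$ edges and $\phi$-perturbed costs, one can compute a set of $s$-$t$-paths that contains $\mathcal D_L$ with probability 1. The expected number of operations is $O(nm^2\sqrt{L\phi}\,\log^3(m\phi))$, and the expected size of the set is $O(m\sqrt{L\phi}\,\log^2(m\phi))$.*

**PROOF.** Let $r=1/(8L)$ and fix a scale. Let $P_i(v)$ be the set of $r$-exposed members of the family of all $s$-$v$-walks with at most $i$ edges.

Removing a cycle from a walk strictly lowers both costs, and hence strictly lowers any positive value of $\delta_a$. Thus $P_i(v)$ is exactly the set of $r$-exposed members of the family of simple $s$-$v$-paths with at most $i$ edges. This family does not depend on the costs, so Lemma 7 gives
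$$\operatorname{rms}(|P_i(v)|)=O(m\sqrt{L\phi}). \tag{5}$$

*The recursion.* The set $P_i(s)$ contains only the empty walk, and $P_0(v)=\emptyset$ for $v\ne s$. For $v\ne s$ and $i\ge1$, the *candidates* are the walks $We$ with $e=(u,v)$ and $W\in P_{i-1}(u)$. We claim that $P_i(v)$ consists of the candidates that are $r$-exposed among the candidates.

If $We\in P_i(v)$ has center $a$, then $W\in P_{i-1}(u)$ with center $a-x(e)\le\mathbf 1$. Hence every member of $P_i(v)$ is a candidate, and it is exposed among the candidates.

Conversely, let a candidate be exposed among the candidates with center $a$. Suppose that some $s$-$v$-walk with at most $i$ edges has $\delta_a<r$. By continuity, there is a $\tau>0$ for which the minimum of $\delta_{a-\tau\mathbf 1}$ over all these walks equals $r$. A walk attaining this minimum belongs to $P_i(v)$ and is therefore a candidate. It has $\delta_a<r$, which is a contradiction. This proves the claim.

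*One step.* For a candidate with scaled cost vector $x$, consider the region $\{a:\|(x-a)_+\|\le r\}$. In the coordinates $(a_1-a_2,\,a_1+a_2)$, it is the epigraph of a convex function whose graph consists of two rays and a circular arc. The graphs of different candidates are translates of each other. A candidate is exposed if and only if its graph meets their lower envelope at a point with $a\le\mathbf 1$.

The difference of two translates of a convex function is monotone. The graphs therefore appear on the envelope in the order of $x_1-x_2$, each along one interval. Given this order, the usual stack algorithm for lines computes the envelope in linear time. We keep all sets sorted and merge the lists of the incoming edges, at a cost of $O(\log m)$ per candidate. Paths are stored by predecessor pointers.

By (5), the number $T_Z$ of operations needed to compute $P_{n-1}(t)$ for the scale $Z$ satisfies $\operatorname{rms}(T_Z)=O(nm^2\sqrt{L\phi}\log m)$.

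*All scales.* Run this computation for every scale whose coordinates are at least the smallest cost coefficient, and output the union of the sets $P_{n-1}(t)$. By Lemma 6, the union contains $\mathcal D_L$.

A scale $Z$ is used with probability $q_Z\le\min\{1,2m\phi\min_iZ_i\}$. There are $O(\log^2(m\phi))$ scales with $\min_iZ_i\ge1/(m\phi)$. For each $j\ge1$, there are $O(j+\log(m\phi))$ scales with $2^{-j}\le m\phi\min_iZ_i<2^{1-j}$. Hence $\sum_Z\sqrt{q_Z}=O(\log^2(m\phi))$.

By the Cauchy–Schwarz inequality, the expected total work is at most $\sum_Z\sqrt{q_Z}\operatorname{rms}(T_Z)$, which is the claimed bound. The same computation with (5) bounds the size of the output. □

Every decision maker of curvature at most $L$ finds an exact optimum by evaluating the objective function on this set.

## 6 Conclusions

Up to logarithmic factors, and unless one of $m$ and $\phi$ is only polylogarithmic in the other, we determined how many solutions of a perturbed instance can be selected by decision makers of curvature at most $L$, for $2d\le L\le m^2\phi$. The answer is $(Lm^2\phi)^{(d-1)/2}$. For polynomial objective functions of fixed degree with non-negative coefficients, this is the square root of the bound for the Pareto set. For bicriteria paths the saving carries over to an exact algorithm.

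We do not know whether a running time of $\operatorname{poly}(m)\cdot\tilde O(\sqrt\phi)$ is possible for the bicriteria Spanning Tree and Perfect Matching problems. Our lower bound also relies on the curvature of the objective function. It leaves open whether the bound $O((m^2\phi)^{(d-1)/2})$ for weighted sums is tight in $m$ and $\phi$ simultaneously.
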